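# Private Multi-label Learning with No Dependence on the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $k$ labels can be learned under differential privacy from a sample whose size does not depend on $k$. In the realizable setting this is possible exactly for the classes of finite Littlestone dimension. Thus every class that is privately learnable with one label is privately learnable with arbitrarily many labels from a sample of fixed size. Given public unlabeled data, as in PATE, the required size is determined up to a quasi-polynomial by the threshold dimension $t$. For every class it lies between $\Omega(t)$ and $2^{O(\log^3 t)}$, and for some classes it is super-polynomial in $t$. Without public data, the worst case over Littlestone dimension $d$ is $2^{\Theta(d)}$. The learner makes one propose-test-release call for a top-$k$ set. Our main technical result shows that the gap needed by this test exists under every data distribution.

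## 1 Introduction

Multi-label classification is a basic task in privacy-preserving machine learning. Each record carries $k$ labels, such as tags or diagnoses, and the analyst wants a predictor for each. Without privacy, the realizable problem needs no more examples for $k$ labels than for one. With privacy, treating the labels separately costs a factor of about $\sqrt k$.

Zhu and Wang (2022) proposed to avoid this cost by exploiting gaps. If the $k$-th and $(k+1)$-st scores are far apart, propose-test-release (PTR) publishes the top-$k$ set exactly, at a cost independent of $k$. They applied this to multi-label PATE (Papernot et al., 2017). Their accuracy guarantee assumes that a gap is present. We ask for which learning problems a gap can be guaranteed, and whether any other method could remove the dependence on $k$ for the remaining problems.

To see the difficulty, score each pair (label, hypothesis) by its number of training errors and sort the scores:

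$$
\text{A: }[0,\dots,0,1,1,1,2,2,3,3,4,\dots],\qquad 
\text{B: }[\underbrace{0,\dots,0}_{k},57,57,60,\dots].
$$

Raw scores look like A, because a hypothesis usually has close neighbors. Merging hypotheses that are linked by small steps produces B. The danger is that many small steps may link two very different hypotheses, so that a merged cluster no longer identifies a good predictor. Threshold functions behave this way. We prove that they are the only obstacle: a class in which small steps travel far must contain many thresholds.

Let $t$ and $d$ be the threshold and Littlestone dimensions of the class. Suppressing the accuracy and privacy parameters, our contributions are as follows.

1. A sample size independent of $k$ is achievable if and only if $d$ is finite. Public unlabeled data does not enlarge this family of classes.
2. With public unlabeled data, the optimal such size lies between $\Omega(t)$ and $2^{O(\log^3 t)}$ for every class.
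3. A quasi-polynomial loss is unavoidable: some classes need $t^{\Omega(\log t/\log\log t)}$ examples.
4. Without public data, $2^{O(d)}$ examples suffice, and some classes need $2^{\Omega(d)}$.

**Related work and novelty.** The closest work is by Bun, Nissim and Stemmer (2016), who introduced private learning of $k$ concepts. Their bounds for a general class grow as $\sqrt k$. They used stability to remove $k$ for two examples, point functions and parities under the uniform distribution. They also proved a $\tilde\Omega(k^{1/3})$ lower bound for thresholds using the codes of Boneh and Shaw (1998). We settle which classes behave like their two examples. We borrow their step of sanitizing pairwise disagreements, and our lower bound adapts the Boneh–Shaw argument.

For one label, private learnability is equivalent to finite Littlestone dimension (Alon, Livni, Malliaris and Moran, 2019; Bun, Livni and Moran, 2020), and $O(d\log d)$ examples suffice (Moran and Yan, 2026). With public data every VC class is learnable (Beimel et al., 2013; Alon, Bassily and Moran, 2019). Dziedzic et al. (2022) give further aggregation rules for multi-label PATE.

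The release step is the known gap test (Dwork and Lei, 2009; Thakurta and Smith, 2013; Carvalho et al., 2020; Zhu and Wang, 2022). The main new ingredients are the gap theorem (Theorem 6) and the construction that limits it (Theorem 12). Qualitatively, the gap theorem is in the spirit of the stable regularity lemma (Malliaris and Shelah, 2014). Its last step, which joins two structures across a nearly constant rectangle, follows a pattern of Erdős and Hajnal (1989).

## 2 Preliminary

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a concept class. We take $\mathcal X$ and $\mathcal H$ countable to avoid measurability issues. A dataset has $n$ rows $(x_i,y_{i1},\dots,y_{ik})$, and two datasets are neighbors if they differ in one row.

**Symbols and notations.** Throughout, $0<\alpha\le 1/3$, $0<\epsilon\le1$ and $0<\delta\le1/2$. We write $v$ and $d$ for the VC and Littlestone dimensions of $\mathcal H$. We write $d^*$ for the Littlestone dimension of the dual class, in which points and concepts exchange roles. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

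**Definition 1 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

**Definition 2 (Sample complexity for arbitrarily many labels).** A learner receives rows with $x_i\sim P$ i.i.d. and $y_{ij}=c_j(x_i)$. It is $\alpha$-accurate if, for every $P$ and all $c_1,\dots,c_k\in\mathcal H$, with probability at least $3/4$ it outputs $g_1,\dots,g_k$ satisfying $\max_jP(g_j\ne c_j)\le\alpha$.

Let $n_{\rm priv}$ be the least $n$ such that, for every $k$, some $(\epsilon,\delta)$-DP learner is $\alpha$-accurate with $n$ rows. Define $n_{\rm pub}\le n_{\rm priv}$ in the same way for learners that also receive an unprotected unlabeled sample from $P$, of any size.

**Definition 3 (Threshold dimension).** A *ladder* of size $T$ is a sequence $(x_1,g_1),\dots,(x_T,g_T)$ in $\mathcal X\times\mathcal H$ such that $g_a(x_b)=1$ exactly when $b\le a$. The threshold dimension $t$ is the supremum of the ladder sizes.

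We assume $t\ge2$, so that $1\le v\le\min\{t,d\}$. It is classical that $t$ is finite exactly when $d$ is (see Alon, Livni, Malliaris and Moran, 2019). We use the following known results, with $\mathcal H^\oplus=\{h\oplus h':h,h'\in\mathcal H\}$.

**Lemma 4 (Known results).**

(a) *Packing* (Haussler, 1995). On a finite set, at most $e(v+1)(2e/\theta)^v$ concepts can pairwise differ on a fraction at least $\theta$ of the points.

(b) *Relative approximation* (Li et al., 2001; Har-Peled and Sharir, 2011). Let $\tau\le 1/2$, and let $\hat P$ be the empirical distribution of at least $C(v/\tau)\log(1/\tau)$ draws from $P$, for an absolute constant $C$. With probability at least $15/16$, all $h,h'\in\mathcal H$ satisfy
$$|\hat P(h\ne h')-P(h\ne h')|\le\tfrac12\max\{P(h\ne h'),\tau\}.$$

(c) *Regret* (Ben-David et al., 2009). Over $T\ge d$ rounds, exponential weights on $\sum_{i\le d}\binom Ti$ experts has expected regret at most $\sqrt{\frac12Td\ln(eT/d)}$ against $\mathcal H$.

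(d) *Sanitization* (Ghazi et al., 2021a). Given $n\ge\mathrm{poly}(d,d^*,1/\tau,1/\epsilon,\log(1/\delta))$ points, an $(\epsilon,\delta)$-DP algorithm estimates the empirical means of all concepts within $\tau$, with probability at least $15/16$.

(e) *Closure and duality.* The XORs of two classes of Littlestone dimension at most $d$ form a class of Littlestone dimension $O(d)$ (Ghazi et al., 2021b). Moreover $d^*\le2^{O(d)}$ (Hatami and Lalov, 2026).

## 3 Methods

Section 3.1 states the gap theorem. Section 3.2 turns it into a learner that uses public data, and Section 3.3 removes the public data. Section 3.4 gives the lower bounds.

### 3.1 Find a gap in the class

The following quantity measures how far small steps can travel.

**Definition 5 (Chain ratio).** Let
$$
\chi=\sup\frac{P(h_0\ne h_\ell)}{\max_{1\le i\le\ell}P(h_{i-1}\ne h_i)},
$$
where the supremum is over all distributions $P$ and all finite sequences $h_0,\dots,h_\ell$ in $\mathcal H$ with $P(h_0\neq h_\ell)>0$.

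The length $\ell$ is unrestricted. Hence, under any $P$, linking concepts at distance at most $\alpha/\chi$ produces clusters of diameter at most $\alpha$.

**Theorem 6 (Gap theorem).** Suppose $t$ is finite, and let $r=\lfloor\log_2t\rfloor+1$. Then
$$
\chi\le2^{O(r^2\log(vr))}\le 2^{O(\log^3t)}\qquad\text{and}\qquad\chi\le2^{O(d)}.
$$

The proof is in Appendix A. The first bound is the harder one. It does not follow from the second, since parities, for example, have $d=t$.

The idea is to find ladders in two short stretches of the sequence and concatenate them. This can fail if the points of one ladder keep changing value while the other ladder is being traversed. We show that each failure of this kind squares a packing number. By Lemma 4(a), it therefore cannot occur at more than $O(\log(vr))$ consecutive scales.

### 3.2 Stable release of all $k$ labels

---

**Algorithm 1** ClusterTopK

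**Input:** Dataset $D$, a graph $G$ on $\mathcal H$, and parameters $\epsilon,\delta$.

1. Fix a representative of each connected component of $G$. If there is only one component, return its representative for every label.
2. For each label $j$ and component $K$, set $e(j,K)=\min_{h\in K}|\{i:h(x_i)\ne y_{ij}\}|$.
3. Let $e_{(1)}\le e_{(2)}\le\cdots$ be the smallest scores, with ties broken in a fixed order. Let $S$ be the set of the first $k$ pairs, and set $q_k=e_{(k+1)}-e_{(k)}$.
4. If $q_k+\mathrm{Lap}(2/\epsilon)\le2+\frac2\epsilon\ln\frac1\delta$, return $\perp$.
5. If $S$ contains exactly one pair $(j,K_j)$ for each $j$, return the representatives of $K_1,\dots,K_k$. Otherwise return $\perp$.

---

**Proposition 7.** For every fixed $G$, Algorithm 1 is $(\epsilon,\delta)$-DP. Suppose that $D$ is labeled by $c_1,\dots,c_k\in\mathcal H$ and that

(i) adjacent concepts satisfy $P(h\ne h')\le\alpha/\chi$;

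(ii) distinct non-adjacent concepts differ on at least $\Delta=2+\frac2\epsilon\ln\frac8\delta$ rows of $D$.

Then with probability at least $15/16$, all $k$ outputs have error at most $\alpha$.

*Proof.* Changing a row changes every score, and hence every order statistic, by at most one. So $q_k$ has sensitivity two. If two neighbors have the same $S$, the output is a post-processing of the $\epsilon$-DP test. If they have different $S$, both have $q_k\le2$, and each returns $\perp$ with probability at least $1-\delta/2$. This proves privacy.

The component containing $c_j$ has score zero for label $j$. By (ii), every other pair has score at least $\Delta$. Thus $q_k\ge\Delta$, and the test fails with probability at most $\frac12e^{-\ln8}=1/16$. When it passes, the output for label $j$ is joined to $c_j$ by a path in $G$. By (i) and Definition 5, its error is at most $\alpha$. ∎

**Theorem 8 (Learning with public unlabeled data).** If $t$ is finite, then
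$$
n_{\rm pub}=O\!\left(\frac\chi\alpha\Big(v\log\frac\chi\alpha+\frac{\log(1/\delta)}\epsilon\Big)\right)\le2^{O(\log^3t)}\,\frac{\log(1/(\alpha\delta))}{\alpha\epsilon}.
$$
The learner outputs concepts from $\mathcal H$ and uses $O(\frac{\chi v}\alpha\log\frac\chi\alpha)$ public points, for every $k$.

*Proof.* Let $\tau=\alpha/(5\chi)$. Join two concepts if they differ on a fraction at most $2\tau$ of the public points, and run Algorithm 1.

With probability at least $7/8$, Lemma 4(b) holds for both samples. Adjacent concepts then have $P(h\ne h')\le4\tau$, which gives (i). Non-adjacent concepts have $P(h\ne h')>\tau$, so they differ on at least $\tau n/2$ private rows. This gives (ii) once $n\ge2\Delta/\tau$. The total failure probability is at most $3/16$. ∎

### 3.3 Stable release without public data

The graph $G$ depends on the features and not on the labels. It can therefore be built privately at a cost that does not involve $k$.

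**Theorem 9 (Learning without public data).** If $d$ is finite, then
$$
n_{\rm priv}\le\mathrm{poly}\Big(\chi,d,d^*,\frac1\alpha,\frac1\epsilon,\log\frac1\delta\Big)\le2^{O(d)}\,\mathrm{poly}\Big(\frac1\alpha,\frac1\epsilon,\log\frac1\delta\Big).
$$
The learner outputs concepts from $\mathcal H$.

*Proof.* By Lemma 4(e), $\mathcal H^\oplus$ has Littlestone dimension $O(d)$. Its dual consists of the maps $(h,h')\mapsto h(x)\oplus h'(x)$. These are XORs of two classes of Littlestone dimension $d^*$, so the dual has Littlestone dimension $O(d^*)$.

Let $\tau=\alpha/(5\chi)$. Apply Lemma 4(d) to $\mathcal H^\oplus$ on the features of $D$, with accuracy $\tau/2$ and budget $(\epsilon/2,\delta/2)$. Join two concepts if their estimated disagreement is at most $2\tau$. Run Algorithm 1 with the other half of the budget. Privacy follows by composition.

With probability at least $7/8$, the estimates are accurate and Lemma 4(b) holds for $D$. Adjacent concepts then have empirical distance at most $5\tau/2$, hence true distance at most $5\tau$. Non-adjacent concepts have empirical distance more than $3\tau/2$. So Proposition 7 applies for $n$ of the stated size. The second inequality follows from Theorem 6 and Lemma 4(e). ∎

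**Utility comparison.** The general bounds of Bun et al. (2016) contain a term of order $\sqrt k\,v$, while Theorems 8 and 9 do not involve $k$ at all. The ratio $\chi$ can also be much smaller than Theorem 6 guarantees. For parities on $m$ bits, the sum of all steps of a sequence is a sum of at most $m$ of them, so $\chi\le m$. Theorem 9 then gives a bound polynomial in $m$ under every distribution.

**Why not the agnostic setting?** There, every nontrivial class needs $\tilde\Omega(\sqrt k)$ examples (Bun et al., 2016), so some assumption on the labels is necessary.

### 3.4 Lower bounds

**Definition 10 (Walk).** A *walk of width* $N$ consists of points $x_0,\dots,x_N$ and concepts $h_0,\dots,h_\ell$ that all agree at $x_0$. On $\{x_1,\dots,x_N\}$, we require that $h_0\equiv0$, that $h_\ell\equiv1$, and that consecutive concepts differ in at most one point.

A ladder of size $T$ is a walk of width $T-1$, with its first point serving as $x_0$. Deleting points from a walk gives walks of all smaller widths.

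**Lemma 11.** If $\mathcal H$ has a walk of width $N\ge1$, then
$$n_{\rm pub}\ge\frac N{6\alpha\epsilon}\ln\frac\epsilon{3N\delta}.$$

*Proof.* Let $P$ put mass $3\alpha/N$ on each of $x_1,\dots,x_N$ and the rest on $x_0$. Since $P$ is fixed, the public sample can be treated as part of the learner's randomness.

Set $M=\lceil18\ell^2\ln(\ell/\delta)\rceil$ and $k=(\ell+1)M$. Partition the labels uniformly at random into types $0,\dots,\ell$ of size $M$ each. Labels of type $i$ have target $h_i$.

Let $z_j$ be the fraction of $x_1,\dots,x_N$ on which the output $g_j$ equals one, and let $\bar z_i$ be the average of $z_j$ over type $i$. If the learner succeeds, then $\bar z_0\le1/3$ and $\bar z_\ell\ge2/3$. Some step $i$ then has
$$\bar z_i-\bar z_{i-1}\ge\frac1{3\ell}.\tag{1}$$
Assign each step to the point it changes, or to $x_1$ if it changes none. Let $E_a$ be the event that (1) holds for a step assigned to $x_a$. Then $\sum_{a=1}^N\Pr[E_a]\ge3/4$.

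Fix $a$ and condition on the sampled features. Let $n_a$ rows have feature $x_a$. Form $D^a$ by replacing them with correctly labeled copies of $x_0$.

For a step $i$ assigned to $x_a$, the dataset $D^a$ does not depend on how the $2M$ labels of types $i-1$ and $i$ are split between the two types. Given this set of labels and the output on $D^a$, the split is therefore uniform. Inequality (1) says that $\bar z_i$ exceeds the mean over the $2M$ labels by at least $1/(6\ell)$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-M/(18\ell^2)}\le\delta/\ell$. So $E_a$ has probability at most $\delta$ when the learner runs on $D^a$.

For each fixed partition, group privacy gives
$$\Pr[E_a\text{ on }D]\le e^{\epsilon n_a}\big(\Pr[E_a\text{ on }D^a]+\delta/\epsilon\big).$$
Average over the partition and then over the features. Since $n_a$ is binomial and $e^\epsilon-1\le2\epsilon$,
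$$\Pr[E_a]\le\frac{2\delta}\epsilon\,\mathbb E\,e^{\epsilon n_a}\le\frac{2\delta}\epsilon\,e^{6\alpha\epsilon n/N}.$$
Summing over $a$ and rearranging proves the claim. ∎

A walk can be much wider than any ladder in the class. The construction is in Appendix B.

**Theorem 12.** For every integer $L\ge16$ there is a finite class with a walk of width $2^L$ and threshold dimension $2^{O(\sqrt{L\log L})}$.

We can now collect the results.

**Corollary 13 (Characterization).**

(a) If $d$ is finite, then $n_{\rm priv}\le2^{O(d)}\mathrm{poly}(1/\alpha,1/\epsilon,\log(1/\delta))$. If $d$ is infinite, then $n_{\rm pub}\ge\lfloor\epsilon/(9\delta)\rfloor/(6\alpha\epsilon)$.

(b) Every class of finite threshold dimension satisfies
$$
\frac{t-1}{6\alpha\epsilon}\ln\frac\epsilon{3t\delta}\;\le\;n_{\rm pub}\;\le\;2^{O(\log^3t)}\,\frac{\log(1/(\alpha\delta))}{\alpha\epsilon}.
$$

(c) For every large $T$, some class with $t\le T$ has $n_{\rm pub}\ge T^{\Omega(\log T/\log\log T)}\log(1/\delta)/(\alpha\epsilon)$ for all small enough $\delta$.

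(d) For every $d\geq 1$, some class of Littlestone dimension $d$ has $n_{\rm pub}=\Omega(2^d\log(1/\delta)/(\alpha\epsilon))$ for all small enough $\delta$.

*Proof.* The upper bounds are Theorems 8 and 9. The lower bounds all use Lemma 11. In (a), the class has ladders of every size, and we take $N=\lfloor\epsilon/(9\delta)\rfloor$. In (b), take $N=t-1$. In (c), use Theorem 12 with $L=\Theta(\log^2T/\log\log T)$. In (d), use a ladder of $2^d$ concepts, whose Littlestone dimension is $d$. For (c) and (d), it suffices that $\delta\le(\epsilon/(3N))^2$. ∎

The lower bound in (a) forces $\delta$ to be at least of order $1/n$. At that level the privacy definition already permits publishing a random record.

## 4 Conclusion

Every privately learnable class has a gap under every distribution. This gap lets one top-$k$ test release predictors for any number of labels. For every other class the sample size must grow with the number of labels, even with public data.

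Two questions remain open. The worst-case dependence of $\log n_{\rm pub}$ on $t$ lies between $\log^2t/\log\log t$ and $\log^3t$, and we have not determined it exactly. Also, our results concern sample size only. The learner inspects the whole class, and we do not give an efficient version or one built from black-box teachers.

## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
- M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.
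- M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.
- R. S. Carvalho, K. Wang, L. Gondara, C. Miao. Differentially private top-k selection via stability on unknown domain. UAI, 2020.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- A. Dziedzic et al. Private multi-winner voting for machine learning. arXiv:2211.15410, 2022.
- P. Erdős, A. Hajnal. Ramsey-type theorems. Discrete Appl. Math., 1989.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021a.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. ALT, 2021b.
- S. Har-Peled, M. Sharir. Relative (p, ε)-approximations in geometry. Discrete Comput. Geom., 2011.
- P. Hatami, C. Lalov. Littlestone dimension and its dual. arXiv:2611.26721, 2026.
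- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.
- M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. AMS, 2014.
- S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.
- A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
- Y. Zhu, Y.-X. Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. arXiv:2203.16100, 2022.

## Organization of the Appendix

Appendix A proves the gap theorem, first in terms of $d$ and then in terms of $t$. Appendix B constructs wide walks that contain no long ladder.

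## A Proof of the gap theorem (Theorem 6)

### A.1 Reduction to counting

A finite sequence of concepts divides $\mathcal X$ into finitely many cells on which all its members are constant. Keep one point per cell, approximate the cell masses by rationals, and replace each point by a proportional number of copies. Copying points does not increase $t$, $v$ or $d$.

It therefore suffices to treat one sequence on a finite ground set, in which consecutive concepts differ on at most $s$ points for an integer $s\ge1$.

A *chain* is a contiguous part of this sequence. Write $\mathrm{dist}_A(h,h')$ for the number of points of $A$ on which $h$ and $h'$ differ, and $\mathrm{diam}_A$ for the corresponding diameter. A chain *flips* $A$ if it contains a concept that is identically $0$ on $A$ and one that is identically $1$ on $A$. We use two facts.

- **(F1)** If $\mathrm{diam}_A(C)\ge2a$ for an integer $a$, then $C$ flips a subset of $A$ of size $a$. Indeed, at least half of the disagreements of two concepts have the same direction.
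- **(F2)** Extending a chain by one concept increases its diameter by at most $s$.

By (F1), if every flipped set has fewer than $Rs$ points for an integer $R$, then $\chi\le2R$.

### A.2 The bound in terms of $d$

Suppose $C$ flips $A$ and $|A|\ge8s$. For $b\in\{0,1\}$, start at the concept that equals $b$ on $A$ and move toward the one that equals $1-b$. Stop at the first concept that differs from $b$ on at least $|A|/8$ points of $A$, and call this set of points $A_b$. The chain $C_b$ traversed so far flips $A_b$. Each of its concepts differs from $b$ on at most $|A|/8+s\le|A|/4$ points of $A$.

If $|A|\ge8^Ts$, this defines a $T$-round online problem. In each round, present a uniform point of the current set, label it by an independent fair bit $b$, and pass to $(C_b,A_b)$.

Every learner makes $T/2$ mistakes in expectation. The first concept of the final chain depends only on the bits and belongs to every chain visited. It therefore makes at most $T/4$ mistakes in expectation. For $T\ge d$, Lemma 4(c) gives $T/d\le8\ln(eT/d)$, which is false for $T=40d$. Hence $\chi\le2\cdot8^{40d}$.

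### A.3 Finding a calm set

For the rest of Appendix A, set $r=\lfloor\log_2t\rfloor+1$ and $\rho=2^{-18r}$. Let $J$ be the least positive integer with
$$2^J>v(8+18rJ).\tag{2}$$
Then $J=O(\log(vr))$.

Fix an integer $\sigma\ge s$, and suppose that $C$ flips $Y$. A *piece* of $(C,Y)$ is a pair $(C',A')$, where $C'\subseteq C$ is a chain that flips $A'\subseteq Y$, and
$$|A'|\ge\sigma,\qquad \mathrm{diam}_Y(C')\le3\rho|Y|.$$
Thus a piece flips many points while moving little on $Y$ as a whole.

Call $(C,Y)$ *calm* if $\rho|Y|\ge\sigma$ and the following holds. Whenever a subchain of $C$ flips a set $Z\subseteq Y$ with $|Z|\ge\rho|Y|$, there is a piece $(C',A')$ with $C'$ inside that subchain and $A'\subseteq Z$.

**Lemma 14.** If $C$ flips $A$ and $|A|\ge5J\rho^{-J}\sigma$, then there is a calm pair $(C_0,Y)$ with $C_0\subseteq C$ and $Y\subseteq A$.

*Proof.* For $0\le j\le J$, define the integers
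$$a_j=5J\sigma\rho^{-j},\qquad s_j=(5J-4j)\sigma,\qquad M_j=2^{2^j}.$$
A *level-$j$ pair* is a subchain of $C$ together with a subset of $A$ of size $a_j$ that it flips. The pair is *rich* if the subchain contains $M_j$ concepts at pairwise distance at least $s_j$ on that subset.

Every level-$0$ pair is rich, as witnessed by its two constant concepts. Level-$J$ pairs exist, and none is rich. Indeed $s_J/a_J=\rho^J/5$, so Lemma 4(a) allows at most $2^{v(8+18rJ)}$ separated concepts, which is less than $M_J$ by (2).

Let $j+1$ be the lowest level that has a pair $(C_0,Y)$ that is not rich. Then $\rho|Y|=a_j\ge\sigma$, and all level-$j$ pairs are rich. We show that $(C_0,Y)$ is calm.

Suppose instead that $C^*\subseteq C_0$ flips $Z\subseteq Y$ with $|Z|\ge a_j$ and contains no suitable piece. Shrink $Z$ to size $a_j$. By (F1),
$$
\text{every chain }C'\subseteq C^*\text{ with }\mathrm{diam}_Y(C')\le3a_j\text{ has }\mathrm{diam}_Z(C')<2\sigma.\tag{3}
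$$
Since $\mathrm{diam}_Z(C^*)=a_j\ge2\sigma$, it follows that $\mathrm{diam}_Y(C^*)>3a_j$.

The pair $(C^*,Z)$ is rich, so $C^*$ contains concepts $u_1,\dots,u_{M_j}$ at pairwise distance at least $s_j$ on $Z$. Starting from $u_i$, grow a chain $C_i\subseteq C^*$ one concept at a time until its diameter on $Y$ is at least $2a_j$. By (F2), this diameter is at most $3a_j$.

By (F1), $C_i$ flips $a_j$ points of $Y$. By richness at level $j$, it contains $M_j$ concepts at pairwise distance at least $s_j$ on $Y$. By (3), every concept of $C_i$ is within $2\sigma$ of $u_i$ on $Z$. So concepts from different $C_i$ are at distance at least $s_j-4\sigma=s_{j+1}$.

We have found $M_j^2=M_{j+1}$ concepts of $C_0$ at pairwise distance at least $s_{j+1}$ on $Y$. This contradicts the choice of $(C_0,Y)$. ∎

**Lemma 15.** Let $(C,Y)$ be calm and $b\in\{0,1\}$. There is an ordered family $\mathcal F_b$ of pieces with the following properties.

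(i) Their sets are disjoint and cover all but at most $\rho|Y|$ points of $Y$.

(ii) For $(C',A')\in\mathcal F_b$, each concept of $C'$ differs from $b$ on at most $2\rho|Y|$ of the points that lie in $A'$ or in later pieces.

*Proof.* Let $Z$ be the set of uncovered points, initially $Y$. Repeat the following while $|Z|\ge\rho|Y|$.

Start at the concept that equals $b$ on $Y$ and move toward the one that equals $1-b$. Stop at the first concept that differs from $b$ on at least $\rho|Y|$ points of $Z$. The chain traversed flips these points. Each of its concepts differs from $b$ on at most $\rho|Y|+s\le2\rho|Y|$ points of $Z$.

By calmness, this chain contains a piece $(C',A')$ with $A'\subseteq Z$. Append the piece to $\mathcal F_b$ and remove $A'$ from $Z$. All later pieces lie in the current $Z$, which gives (ii). The stopping rule gives (i). ∎

### A.4 Doubling a ladder

The induction attaches a short list of concepts to each point before the points of the ladder are chosen. This lets us count in advance the pairs of points that would interfere with each other.

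Given lists $\Lambda(x)$, a *$\Lambda$-ladder in $B$* is a ladder with $x_a\in B$ and $g_a\in\Lambda(x_a)$ for all $a$. Set
$$\Gamma=5J\rho^{-J-1},\qquad\beta_i=2^{-9(r-i)}.$$

**Lemma 16.** Let $0\le i\le r$, and suppose that $C$ flips $A$ with $|A|\ge s\Gamma^i$. There are lists $\Lambda(x)\subseteq C$ for $x\in A$, each of size at most $2^i$, such that every $B\subseteq A$ with $|B|\ge\beta_i|A|$ contains a $\Lambda$-ladder of size $2^i$.

*Proof.* For $i=0$, let each list consist of a concept that equals $1$ on $A$.

Assume the statement for some $i<r$, and let $|A|\ge s\Gamma^{i+1}$. Put $\sigma=s\Gamma^i$ and $\beta=\beta_{i+1}=512\beta_i$. Note that
$$\rho/\beta^2=2^{-18(i+1)}.\tag{4}$$

*Step 1: define the lists.* Apply Lemma 14 repeatedly to the unused points of $A$. This gives calm pairs whose sets $Y$ are disjoint and leave fewer than $\rho\Gamma\sigma\le\rho|A|$ points unused.

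For each calm pair, take the families $\mathcal F_0,\mathcal F_1$ of Lemma 15. Apply the induction hypothesis to every piece, and fix one concept of its chain as its *anchor*. If $x$ lies in a piece of $\mathcal F_b$, let $\Lambda_b(x)$ be its list in that piece and let $u_{b,x}$ be the anchor. Otherwise let $\Lambda_b(x)$ be empty. Set $\Lambda(x)=\Lambda_0(x)\cup\Lambda_1(x)$.

Now let $B\subseteq A$ with $|B|\ge\beta|A|$. Since $\rho\le\beta/8$, some calm set $Y$ has $|B\cap Y|\ge\beta|Y|/2$. Let $B'$ consist of the points of $B\cap Y$ covered by both families. Then
$$|B'|\ge\beta|Y|/4.\tag{5}$$

*Step 2: many pairs of points cross.* Call $(x,y)\in B'\times B'$ *crossing of type* $(b,b')$ if
$$u_{b,x}(y)=0\quad\text{and}\quad u_{b',y}(x)=1.$$

In any pair, one point is covered by $\mathcal F_0$ no later than the other. By Lemma 15(ii), at most $4\rho|Y|^2$ ordered pairs therefore have $u_{0,x}(y)=u_{0,y}(x)=1$. Likewise, at most $4\rho|Y|^2$ have $u_{1,x}(y)=u_{1,y}(x)=0$. By (4) and (5), these exceptions number at most $|B'|^2/2$.

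For every other pair, the four bits $u_{0,x}(y),u_{1,x}(y),u_{0,y}(x),u_{1,y}(x)$ are not all equal. So one of the first two differs from one of the last two. This means that $(x,y)$ or $(y,x)$ is crossing.

Hence at least $|B'|^2/4$ ordered pairs cross. Fix a type $(b,b')$ shared by at least $|B'|^2/16$ of them.

*Step 3: many crossing pairs lie in wide rectangles.* Take a piece of $\mathcal F_b$ with set $A_1$ and anchor $u_1$, and a piece of $\mathcal F_{b'}$ with set $A_2$ and anchor $u_2$. The crossing pairs of our type in $A_1\times A_2$ form the rectangle $B_1\times B_2$, where
$$B_1=\{x\in B'\cap A_1:u_2(x)=1\},\qquad B_2=\{y\in B'\cap A_2:u_1(y)=0\}.$$
These rectangles are disjoint. Call one *wide* if $|B_1|\ge2\beta_i|A_1|$ and $|B_2|\ge2\beta_i|A_2|$.

Rectangles that violate the first condition have total size at most
$$\sum_{A_1,A_2}2\beta_i|A_1|\,|B'\cap A_2|\le2\beta_i|Y||B'|\le|B'|^2/64.$$
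The same holds for the second condition. So the wide rectangles have total size at least $|B'|^2/32\ge\beta^2|Y|^2/512$.

*Step 4: some wide rectangle has few conflicts.* Call $(x,y)\in B'\times B'$ a *conflict* if some $g\in\Lambda_b(x)$ has $g(y)\ne u_{b,x}(y)$, or some $g\in\Lambda_{b'}(y)$ has $g(x)\ne u_{b',y}(x)$.

Each of these lists has at most $2^i$ concepts, all within $3\rho|Y|$ of the anchor on $Y$. So there are at most $6\cdot2^i\rho|Y|^2$ conflicts. By Step 3 and (4), in some wide rectangle $B_1\times B_2$ the fraction of conflicts is at most
$$3072\cdot2^i\rho/\beta^2<4^{-i-1}.$$

*Step 5: concatenate.* By the induction hypothesis, we can remove $\Lambda_b$-ladders of size $2^i$ from $B_1$ as long as at least $\beta_i|A_1|$ points remain. Since the rectangle is wide, this gives ladders with disjoint point sets that cover at least half of $B_1$. Do the same with $\Lambda_{b'}$-ladders in $B_2$.

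There are at least $4^{-i-1}|B_1||B_2|$ pairs consisting of one ladder from each side. Each conflict affects at most one such pair, so some pair has no conflict.

For this pair, every concept of the first ladder agrees with $u_1$ on the points of the second, and so equals $0$ there. Every concept of the second agrees with $u_2$ on the points of the first, and so equals $1$ there. The first ladder followed by the second is a $\Lambda$-ladder of size $2^{i+1}$ in $B$. ∎

To finish the proof of Theorem 6, take $i=r$ and $B=A$ in Lemma 16. A flipped set with at least $s\Gamma^r$ points would contain a ladder of size $2^r>t$. Hence $\chi\le2\Gamma^r$, and
$$\log\chi=O(r^2J)=O(r^2\log(vr)).$$
Since $v\le t$, this is $O(\log^3t)$. ∎

## B Wide walks without long ladders (Theorem 12)

We identify a concept with the set of points where it equals one. The construction fills the two halves of the ground set in turn. While the first half is being filled, sparse noise on the second half is refreshed at every step. The noise prevents ladders in the two halves from being concatenated.

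Set $m=\lceil\sqrt{L\log_2L}\rceil$ and $p=2^{-m}$, so that $8\le m\le L$. For $0\le i\le L$ we build a sequence $W_i$ of subsets of a $2^i$-point set. It runs from the empty set to the full set and changes at most one point per step. Let $\ell_i$ be its number of terms, $t_i$ its threshold dimension, and $f_i=\ln(3\ell_i)$.

For $i\le m$, add the points one at a time. Then $t_i\le2^m$ and $f_i\le2m$.

**The noise sets.** For $i>m$, split the ground set into halves $S$ and $F$. Write $\ell=\ell_{i-1}$, and set
$$K=\lceil2f_{i-1}/p\rceil,\qquad M=2L/p.$$
We choose sets $R_2,\dots,R_{\ell-1}\subseteq F$ of size $p|F|=2^{i-1-m}$ such that, for every $K$-point set $Q\subseteq F$:

- **(P1)** fewer than $M$ of them are disjoint from $Q$;
- **(P2)** fewer than $2L$ of them contain at least half of $Q$.

Independent uniformly random sets have these properties with positive probability. One set misses $Q$ with probability at most $e^{-pK}$. It contains at least half of $Q$ with probability at most $2^Kp^{K/2}\le e^{-K}$. There are at most $2^{LK}$ choices of $Q$, and $\ln\ell\le pK/2$. So the failure probability is at most
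$$2^{LK}\big(\ell^Me^{-pKM}+\ell^{2L}e^{-2LK}\big)\le2(2/e)^{LK}<1.$$
Finally, put $R_0=R_1=R_\ell=R_{\ell+1}=\emptyset$.

**The sequence.** Let $w_1,\dots,w_\ell$ be a copy of $W_{i-1}$ on $S$. The first phase has stages $a=1,\dots,\ell$. In stage $a$, the part in $S$ is fixed at $w_a$, and the part in $F$ makes two *excursions*:
$$R_{a-1}\cup R_a\;\longrightarrow\;R_a\;\longrightarrow\;R_a\cup R_{a+1}.$$
An excursion removes or adds at most $2^{i-1-m}$ points. It does so by following $W_{i-1-m}$, restricted to that many coordinates, backward or forward. Between stages, only the part in $S$ changes.

The first phase runs from $\emptyset$ to $S$. The second phase keeps all of $S$ and runs $W_{i-1}$ on $F$. Thus $\ell_i\le3\ell_{i-1}\ell_{i-1-m}$, that is,
$$f_i\le f_{i-1}+f_{i-1-m}.\tag{6}$$

**Its ladders.** Any subsequence of a ladder is a ladder. Also, every point of a ladder except the first separates two of its concepts. Therefore a ladder of $W_i$ takes at most $t_{i-1-m}+1$ concepts from one excursion, and at most $t_{i-1}+1$ from the second phase.

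Consider a ladder of $W_i$. Its entries whose points lie in $S$ form a ladder of $W_{i-1}$. So if it has fewer than $2K$ points in $F$, its size is at most $t_{i-1}+2K$.

Otherwise, let $Q_1$ and $Q_2$ be its first $K$ and last $K$ points in $F$. Cut the ladder just after the last point of $Q_1$.

*Before the cut*, all concepts are disjoint from $Q_2$. A concept of stage $a$ contains $R_a$. By (P1), at most $M+1$ stages are possible, counting stages $1$ and $\ell$. Concepts of the second phase agree on $S$ with stage $\ell$. Hence at most $M+1$ different restrictions to $S$ occur. Entries with points in $S$ have distinct restrictions to $S$, so there are at most $K+M+1$ entries before the cut.

*After the cut*, all concepts contain $Q_1$. In an excursion, the part in $F$ lies in the union of two consecutive noise sets, and one of them must contain at least half of $Q_1$. Each noise set takes part in at most four excursions. By (P2), at most $8L$ excursions contribute. So there are at most $8L(t_{i-1-m}+1)+t_{i-1}+1$ entries after the cut.

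In both cases,
$$t_i\le t_{i-1}+8L(t_{i-1-m}+1)+2K+M+2.\tag{7}$$

**Solving the recurrences.** Let $\lambda=(32Lm)^{1/m}$, so that $\lambda\ge1+1/m$. Since $1+\lambda^{-m}\le\lambda$, inequality (6) gives $f_i\le2m\lambda^i$ by induction. Consequently
$$2K+M+2\le14L\,2^m\lambda^{i-1}.$$

We claim that $t_i\le B\lambda^i$ with $B=28L^22^m$. This holds for $i\le m$. For $i>m$, inequality (7) gives
$$
t_i\le B\lambda^{i-1}+16LB\lambda^{i-1-m}+14L\,2^m\lambda^{i-1}\le B\lambda^{i-1}\Big(1+\frac1{2m}+\frac1{2m}\Big)\le B\lambda^i.
$$
Hence
$$\log t_L=O\Big(m+\frac Lm\log L\Big)=O\big(\sqrt{L\log L}\big).$$

Add a point $x_0$ on which every concept of $W_L$ is zero. This point lies in no ladder, and the resulting class has a walk of width $2^L$. ∎
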